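\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\acc}{\operatorname{acc}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of Stability for the Training of Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Training a classifier lowers its loss, but need not raise its accuracy. Berlyand, Jabin and Safsten gave two conditions on the distribution of margins, called A and B, under which high accuracy persists for as long as the cross-entropy loss decreases. We give short, self-contained proofs of both stability theorems. The first, including its estimate on margins at later times, follows from Markov's inequality and one quadratic inequality. Condition A serves only to improve a constant, and is needed only at the initial time. The second follows by integrating one bound on the distribution of margins. Its printed statement needs two corrections, both already present in the original proof, and we show by examples that neither can be omitted. We also give a direct argument for the accompanying sufficient condition on the training set.
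\end{abstract}

\section{Introduction}

The aim of this article is to explain, with as little computation as possible, why a classifier that has become accurate stays accurate under further training. The question arises because training acts on a \emph{loss function}, while performance is judged by \emph{accuracy}, the proportion of objects that are classified correctly. A step that lowers the former may also lower the latter.

Berlyand, Jabin and Safsten \cite{BJS} study this question through the \emph{margin} of an object, the amount by which the score of its true class exceeds all other scores. Suppose that at some time $t_0$ most margins are large and none is very negative. Their main result, \cite[Theorems 2.1 and 2.2]{BJS}, bounds the accuracy and the margins at all later times, provided that one of two conditions holds. We keep their two-step plan and shorten both steps.
\begin{itemize}
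\item[i.] \emph{The loss at time $t_0$ is small.} In \cite{BJS} the margins are sorted into geometric shells, and the resulting double-exponential sums are estimated in separate lemmas, one of which needs a long appendix. For the first theorem we need only the split into large margins and the rest. For the second, one integral replaces the shells and their sum.
\item[ii.] \emph{Small loss keeps the margins large.} For the first theorem, \cite{BJS} assumes condition A at every later time and solves a nonlinear recursion in two regimes. We show that the resulting estimate already follows from Markov's inequality. This removes the recursion together with the hypothesis on later times.
\end{itemize}

Several ingredients are not new. Bounding the classification error by a surrogate loss is classical; see for example \cite{BJM}. The estimates of Section~\ref{sec:elementary}, the split of the loss just mentioned, and the iteration of conditions A and B across scales all appear in \cite{BJS}, and we reprove what we use. The discussion after \cite[Definition 2.1]{BJS} also notes that a single object of least margin forces the constant in condition A to be large. There this is a drawback of the condition; here it is the proof of Lemma~\ref{lem:A}(b). The closest later work that we know is that of Shmalo \cite{Shm}, who follows the same two steps under a uniform doubling condition, treats more activation functions, and discusses the difficulties that discrete data cause for doubling conditions.

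The outcome may be summarized as follows.
\begin{itemize}
\item The first stability theorem holds under weaker hypotheses and with better explicit constants (Theorem~\ref{thm:A}).
\item The second is false as printed. We prove it with the two corrections described in Remark~\ref{rmk:corrections}, in a form that contains the one reached by the original proof (Theorem~\ref{thm:B}).
\item The condition on a finite training set in \cite[Theorem 2.3]{BJS} implies the form of condition B needed for stability, without any induction on layers (Theorem~\ref{thm:data}). We do not revisit the supplementary results of \cite[Section 3.6]{BJS} on data manifolds and general measures.
\end{itemize}

\section{Main results}

\subsection{Mathematical formulation of classifiers and stability}

Let $T\subset\R^n$ be a finite training set with weights $\nu(s)>0$ of sum $1$. We view $\nu$ as a probability measure and write $\E$ for the corresponding average. Each $s\in T$ has a class $i(s)\in\{1,\dots,K\}$, where $K\geq2$ is fixed. A classifier with parameters $\alpha$ assigns to $s$ a vector of scores $X(s,\alpha)\in\R^K$. The map $X$ is arbitrary; deep neural networks (DNNs) are one example. Training produces parameters $\alpha(t)$, with cross-entropy loss
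\[
\bar L(t)=-\sum_{s\in T}\nu(s)\log\frac{e^{X_{i(s)}(s,\alpha(t))}}{\sum_{j=1}^K e^{X_j(s,\alpha(t))}}>0 .
\]
Our only assumption on training is that $\bar L(t)\leq\bar L(t_0)$ for $t\geq t_0$.

Following \cite{BJS}, define the margin and the good and bad sets by
\begin{gather*}
\delta X(s,\alpha)=X_{i(s)}(s,\alpha)-\max_{j\neq i(s)}X_j(s,\alpha),\\
G_\eta(t)=\{s:\delta X(s,\alpha(t))>\eta\},\qquad
B_{-1}(t)=\{s:\delta X(s,\alpha(t))\leq-1\}.
\end{gather*}
The accuracy is $\acc(t)=\nu(G_0(t))$. For the initial margins we write
\[
Z(s)=\delta X(s,\alpha(t_0)),\qquad \beta=\min_{s\in T}Z(s).
\]
We take $0<\eps<1$ throughout, since the conclusions below are trivial for $\eps\geq1$.

\subsection{Condition A and stability}

\begin{definition}
\emph{Condition A} holds at time $t_0$, with constants $\Lambda\geq1$, $m_0\geq0$, $\psi>0$ and $0<\phi<1$, if for $x_1\in\{0,\beta\}$ and every $x_2>x_1$,
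\begin{equation}\label{eq:A}
\nu\Big(Z<\frac{x_1+x_2}{2}\Big)-m_0\leq\Lambda\,\nu(Z<x_1)^\phi+\Lambda\,\nu(Z<x_2)^{\psi+1}.
\end{equation}
\end{definition}

\begin{theorem}\label{thm:A}
Let $\Lambda\geq1$ and $\eta\geq\log(4(K-1)/\eps)$. Suppose that $\nu(G_\eta(t_0))>1-\delta$, and that one of the following holds:
\begin{itemize}
\item[(a)] $B_{-1}(t_0)=\emptyset$ and $\delta\leq\eps/(4e(K-1))$;
\item[(b)] condition A holds at time $t_0$ with constants $\Lambda$, $\psi=1$, $m_0=0$, and $\delta\leq1/\Lambda$.
\end{itemize}
Then for every $t\geq t_0$ we have $\acc(t)\geq1-\eps$, and
\begin{equation}\label{eq:marginA}
\nu(G_{\eta^*}(t))>1-\eps-(3/4)^{-\frac{\log(3\Lambda\bar L(t_0))}{2\eta^*}}
\end{equation}
whenever $0<\eta^*<-\log(3\Lambda\bar L(t_0))$.
\end{theorem}

\begin{remark}\label{rmk:constants}
In \cite[Theorem 2.1]{BJS} these conclusions are asserted for some $\delta,\eta>0$ depending on $\Lambda$, $\eps$ and the fixed $K$. There one assumes both that $B_{-1}(t_0)=\emptyset$ and that condition A holds, with $\psi=1$ and $m_0=0$, at all times $t\geq t_0$. Either case of Theorem~\ref{thm:A} therefore implies that theorem. Case (b) also covers the explicit constants of \cite[Remark 2.3]{BJS}, which satisfy $\delta=1/(2\Lambda)$ and
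\[
\sqrt\eta\geq\log\frac{10(K-1)}{\log2}+\frac1\phi\log\frac{3\Lambda}{\eps}>\log\frac{43(K-1)}{\eps}.
\]
It lowers the required margin from order $\log^2(1/\eps)$ to order $\log(1/\eps)$.
\end{remark}

\subsection{Doubling conditions and stability}

For a bounded interval $I$, let $\kappa I$ be its dilation by the factor $\kappa$ about its center.

\begin{definition}
Let $m_0\geq0$, $\kappa>1$ and $\delta,\sigma>0$. \emph{Condition B} holds at $x_0$ up to scale $I_0>0$ if every interval $I$ around $x_0$ with $|I|<I_0$ satisfies
\begin{equation}\label{eq:B}
\nu(Z\in\kappa I)\geq\min\big\{\delta,\ \max\{m_0,\,(1+\sigma)\,\nu(Z\in I)\}\big\}.
\end{equation}
The \emph{weak condition B} asks of the same intervals only that
\begin{equation}\label{eq:weakB}
\nu(Z\in\kappa I)\geq\min\{\delta,\,(1+\sigma)\,\nu(Z\in I)\}\quad\text{if }\nu(Z\in I)>m_0 .
\end{equation}
\end{definition}

Inequality \eqref{eq:B} is the one printed in \cite[Definition 2.2]{BJS}. It implies \eqref{eq:weakB}, which is the form used in the proof there. The next theorem uses only intervals centered at $0$.

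\begin{theorem}\label{thm:B}
Let $\gamma=\log(1+\sigma)/\log\kappa$ and
\begin{equation}\label{eq:C}
C=\frac{e^2(K-1)}{\log2}\,\big(2+(2\kappa)^\gamma\,\Gamma(1+\gamma)\big).
\end{equation}
Suppose that condition B, or just its weak form, holds at $0$ up to scale $I_0$, and that
\begin{equation}\label{eq:rangeB}
m_0\leq\frac\eps C,\qquad \log\frac1\eps+C\leq\eta\leq I_0,\qquad
\delta_0\leq\min\Big\{\delta,\ \frac{\eps\,\eta^\gamma}{C}\Big\}.
\end{equation}
If $\nu(G_\eta(t_0))>1-\delta_0$ and $B_{-1}(t_0)=\emptyset$, then for all $t\geq t_0$ and $\eta^*>0$,
\[
\acc(t)\geq1-\eps,\qquad
\nu(G_{\eta^*}(t))\geq1-\eps\,e^{\eta^*}\geq1-(2\log2)\,\eps\,e^{\eta^*}.
\]
\end{theorem}

\begin{remark}\label{rmk:corrections}
In the statement of \cite[Theorem 2.2]{BJS}, the last requirement in \eqref{eq:rangeB} reads $\delta_0\leq C\eps\eta^\gamma$. The proof there divides by $C$, as we do, and rests on a lemma that assumes $\delta_0<\delta$. Section~\ref{sec:counter} shows that the statement fails if either correction is left out. That proof also requires $\eta\geq\kappa\log(1/\eps)+C$ and replaces $\gamma$ by $\min\{1,\gamma\}$. Theorem~\ref{thm:B} has the range of $\eta$ and the exponent that were announced.
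\end{remark}

The last condition concerns the data alone. For $u,z\in\R^n$ and an intersection $P$ of $k$ closed half-spaces, consider the truncated slabs
\[
S_r=\{s\in T\cap P:\ |(s-z)\cdot u|\leq r\}.
\]

\begin{definition}[{\cite[Definition 2.3]{BJS}}]
The \emph{no small isolated data clusters} (NSIDC) condition holds with constants $k$, $\kappa'>1$ and $m_0,\delta,\sigma'>0$ if, for each choice of $u,z,P$, all sufficiently small $r>0$ satisfy
\begin{equation}\label{eq:NSIDC}
\nu(S_{\kappa'r})\geq\min\big\{\delta,\ \max\{m_0,\,(1+\sigma')\,\nu(S_r)\}-m_0\big\}.
\end{equation}
\end{definition}

\begin{theorem}\label{thm:data}
Suppose that the NSIDC condition holds with $k\geq2$ and $\sigma'\geq2+1/\delta$. Then every classifier satisfies the weak condition B at all points and all scales, with the same $m_0$ and $\delta$ and with any $\kappa>1$ and $\sigma>0$.
\end{theorem}

\begin{remark}
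This gives \cite[Theorem 2.3]{BJS} with condition B read as \eqref{eq:weakB}. Some such reading is necessary: if $m_0>0$, shrinking $I$ in \eqref{eq:B} gives $\nu(Z=x_0)\geq\delta$, which cannot hold for every $x_0$. Our proof uses the choice $u=0$, which the definition allows and which cannot be excluded (Example~\ref{ex:u}). It also shows that the NSIDC condition is very restrictive on a finite set.
\end{remark}

\section{Proof of Theorems \ref{thm:A}, \ref{thm:B} and \ref{thm:data}}

\subsection{Elementary estimates}\label{sec:elementary}

Write $L=\bar L(t_0)$. The loss of one object is $\log\big(1+\sum_{j\neq i(s)}e^{X_j-X_{i(s)}}\big)$, which lies between $\log(1+e^{-\delta X})$ and $(K-1)e^{-\delta X}$. The upper bound gives
\begin{equation}\label{eq:upper}
L\leq(K-1)\,\E e^{-Z}.
\end{equation}
If $x\geq0$, an object with margin at most $x$ has loss at least $\log(1+e^{-x})\geq e^{-x}\log2$, by concavity of the logarithm. Since $\bar L(t)\leq L$, Markov's inequality gives
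\begin{equation}\label{eq:markov}
1-\nu(G_x(t))\leq\frac{e^xL}{\log2}\qquad(x\geq0,\ t\geq t_0).
\end{equation}

\subsection{Upper bound on the loss for Theorem \ref{thm:A}}

\begin{lemma}\label{lem:A}
In either case of Theorem~\ref{thm:A}, $L\leq\eps/2$.
\end{lemma}
\begin{proof}
(a) We have $Z>-1$ everywhere, and $Z>\eta$ outside a set of mass less than $\delta$. By \eqref{eq:upper}, $L\leq(K-1)(e^{-\eta}+e\delta)\leq\eps/2$.

(b) Let $a=\nu(Z=\beta)>0$. Taking $x_1=\beta$ and $x_2\downarrow\beta$ in \eqref{eq:A} gives $a\leq\Lambda a^2$. Thus $a\geq1/\Lambda>\nu(Z\leq\eta)$, which forces $\beta>\eta$. By \eqref{eq:upper}, $L\leq(K-1)e^{-\eta}\leq\eps/4$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:A}}\label{sec:proofA}

Put $R=-\log(3\Lambda L)$ and $c=\frac12\log\frac43$, and note that $e^c=2/\sqrt3<2\log2$.

If $0\leq x\leq c$, then \eqref{eq:markov} and Lemma~\ref{lem:A} give $1-\nu(G_x(t))<2L\leq\eps$. This proves the bound on accuracy, and \eqref{eq:marginA} for $\eta^*\leq c$.

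If $c<x<R$, then $(x-c)(R-x)\geq0$, that is, $x-R\leq c-cR/x$. Hence \eqref{eq:markov} gives
\[
1-\nu(G_x(t))\leq\frac{e^{x-R}}{3\Lambda\log2}\leq\frac{e^c}{3\Lambda\log2}\,e^{-cR/x}<e^{-cR/x}=(3/4)^{R/(2x)},
\]
which proves \eqref{eq:marginA} for the remaining $\eta^*$.\qed

\subsection{Upper bound on the loss for Theorem \ref{thm:B}}

\begin{lemma}\label{lem:B}
Under the hypotheses of Theorem~\ref{thm:B},
\[
L\leq e^2(K-1)\big(m_0+e^{-\eta}+(2\kappa)^\gamma\,\Gamma(1+\gamma)\,\delta_0\,\eta^{-\gamma}\big).
\]
\end{lemma}
\begin{proof}
Let $H(r)=\nu(|Z|\leq r)$, so that $H<\delta_0\leq\delta$ on $[0,\eta]$. We claim that
\begin{equation}\label{eq:H}
H(r)\leq m_0+\delta_0\,(2\kappa r/\eta)^\gamma\qquad(0<r\leq\eta).
\end{equation}
We may assume $H(r)>m_0$. Let $j\geq0$ be the least integer with $\kappa^{j+1}r>\eta/2$; then $\kappa^jr\leq\eta$. For $0\leq i<j$ the interval $[-\kappa^ir,\kappa^ir]$ has length less than $I_0$ and mass greater than $m_0$, and its dilation has mass less than $\delta$. By \eqref{eq:weakB}, each of these $j$ dilations multiplies the mass by at least $1+\sigma=\kappa^\gamma$. Thus $H(r)\leq\kappa^{-j\gamma}\delta_0$, and \eqref{eq:H} follows because $\kappa^{-j}<2\kappa r/\eta$.

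Since $Z>-1$, we have $-Z\leq2-|Z|$. By \eqref{eq:upper} and Fubini's theorem,
\[
L\leq e^2(K-1)\,\E e^{-|Z|}=e^2(K-1)\int_0^\infty e^{-r}H(r)\,dr .
\]
Now use \eqref{eq:H} for $r\leq\eta$, the bound $H\leq1$ for $r>\eta$, and $\int_0^\infty r^\gamma e^{-r}\,dr=\Gamma(1+\gamma)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:B}}

By \eqref{eq:rangeB}, each of $m_0$, $e^{-\eta}$ and $\delta_0\eta^{-\gamma}$ is at most $\eps/C$. Lemma~\ref{lem:B} and \eqref{eq:C} give $L\leq\eps\log2$. Apply \eqref{eq:markov} with $x=0$ and with $x=\eta^*$.\qed

\subsection{Proof of Theorem \ref{thm:data}}

We show that every $A\subset T$ with $\nu(A)<\delta$ has $\nu(A)\leq m_0$. This gives \eqref{eq:weakB}, because $\nu(Z\in I)>m_0$ then implies $\nu(Z\in\kappa I)\geq\nu(Z\in I)\geq\delta$. Put $m=m_0/\sigma'$. If $\delta\leq2m$, then $\delta\leq m_0$ and there is nothing to prove. So assume $2m<\delta$.

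Order $T$ by a linear functional that is injective on $T$. A block of consecutive points is cut out by two half-spaces, so \eqref{eq:NSIDC} with $u=0$ applies to it. If its mass $a$ is less than $\delta$, we get $a\geq(1+\sigma')a-m_0$, that is, $a\leq m$.

Remove the points of weight at least $\delta$. The remaining points include $A$ and form at most $1+1/\delta$ blocks. Each of these points is itself a block, so it has weight at most $m$. Each remaining block has mass at most $m$, by induction on its length: adding one point gives mass at most $2m<\delta$, hence at most $m$. Therefore $\nu(A)\leq(1+1/\delta)m\leq m_0$.\qed

\section{Appendix}

The proofs above do not depend on this section.

\subsection{Infinite training sets}

In \cite{BJS} the choice $m_0=0$ is motivated by the limit $\#T\to\infty$. Our proofs of Theorem~\ref{thm:A}(a) and Theorem~\ref{thm:B} apply unchanged to any probability measure $\nu$. Case (b) used an atom at $\beta$. The next lemma shows that the explicit constants recalled in Remark~\ref{rmk:constants} remain valid without one. Here $\beta$ is the essential infimum of $Z$.

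\begin{lemma}
Let $\nu$ be any probability measure. Suppose that condition A holds at $t_0$ with $\psi=1$ and $m_0=0$, that $B_{-1}(t_0)=\emptyset$, and that $\nu(G_\eta(t_0))>1-1/(2\Lambda)$, where $\sqrt\eta\geq\log(32(K-1)/\eps)$. Then $L\leq\eps/2$, and the conclusions of Theorem~\ref{thm:A} hold.
\end{lemma}
\begin{proof}
If $\beta\geq\eta$, the bound on $L$ is immediate from \eqref{eq:upper}. Otherwise, the numbers $a_j=\Lambda\,\nu(Z<\beta+2^{-j}(\eta-\beta))$ satisfy $a_0\leq1/2$ and, by \eqref{eq:A}, $a_{j+1}\leq a_j^2$. As $\beta\geq-1$, it follows that $\nu(Z+1<2^{-j}\eta)\leq2^{-2^j}$. Consequently
\[
\nu(Z+1<y)\leq\sqrt2\cdot2^{-\eta/(2y)}\leq\sqrt2\,e^{-\eta/(3y)}\qquad(y>0).
\]
Indeed, for $y\leq\eta$ choose $j$ with $2^j\leq\eta/y<2^{j+1}$, and for $y>\eta$ the middle term exceeds $1$. Since $3y/4+\eta/(3y)\geq\sqrt\eta$,
\[
\E e^{-Z}=e\int_0^\infty e^{-y}\,\nu(Z+1<y)\,dy
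\leq\sqrt2\,e^{1-\sqrt\eta}\int_0^\infty e^{-y/4}\,dy<16\,e^{-\sqrt\eta}.
\]
So $L\leq\eps/2$ by \eqref{eq:upper}, and this is all that Section~\ref{sec:proofA} uses.
\end{proof}

\subsection{Examples concerning the hypotheses}\label{sec:counter}

\begin{example}[The requirement $\delta_0\leq\delta$]
Take two objects of weight $1/2$, with margins $0$ and $\eta+1$. With $\delta=1/2$, inequality \eqref{eq:B} holds for every interval containing $0$ and every $m_0$. Let $\eps=1/4$ and $\delta_0=3/4$. Whatever $C>0$ is, all hypotheses of Theorem~\ref{thm:B} other than $\delta_0\leq\delta$ hold for small $m_0$ and large $\eta$, as does $\delta_0\leq C\eps\eta^\gamma$. Yet $\acc(t_0)=1/2<1-\eps$.
\end{example}

\begin{example}[The position of $C$]
Fix $K>e^{12}+1$, $\kappa=3$, $\sigma=\delta=1$ and $m_0=0$, so that $\gamma=\log_32$. We show that no $C>0$ works if the last requirement in \eqref{eq:rangeB} is replaced by $\delta_0\leq\min\{\delta,C\eps\eta^\gamma\}$.

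Let all objects have class $1$ and initial scores $(Z(s),0,\dots,0)$. An object with $Z(s)\leq12$ has loss greater than $\log2$. Changing its scores to $(M,M,0,\dots,0)$, with $M$ large, lowers its loss and removes it from $G_0$. It is thus enough to meet the hypotheses while such an object has weight greater than $\eps$.

If $C<10$, take a single object with margin $12$, and let $\eta=11$, $\eps=1/2$ and $\delta_0$ be small. Inequality \eqref{eq:B} holds because all masses are $0$ or $1$.

If $C\geq10$, let $N=\lceil C\rceil$ and take objects with margins $1,2,4,\dots,2^N$, weighted so that $\nu(Z\leq2^j)=2^{j-N}$ for $0\leq j\leq N$. If $I$ contains $0$ and $2^j$, then $3I$ contains $2^{j+1}$, so \eqref{eq:B} holds at $0$ at all scales. Put $\eps=2^{-N-1}$, $\eta=2C$ and $\delta_0=6C\eps<1$. Then $\log(1/\eps)\leq C$ and $\nu(Z\leq\eta)\leq4C\eps<\delta_0$. Also $\delta_0\leq C\eps\eta^\gamma$, since $20^\gamma>6$. The object with margin $1$ has weight $2\eps$.
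\end{example}

\begin{example}[The choice $u=0$]\label{ex:u}
Take $N$ equally weighted points of $\R\setminus\{0\}$, all of class $1$, a quarter of them negative. For $u\neq0$ a thin slab contains at most one point, so \eqref{eq:NSIDC} holds with $m_0=\sigma'/N$, which is as small as we please. For the one-layer DNN $X(s)=(|s-1|,|s|)$, the margin equals $1$ exactly at the negative points. With $\delta=1/2$, inequality \eqref{eq:weakB} therefore fails on short intervals around $1$ whenever $m_0<1/4$.
\end{example}

\end{document}
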